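# The Worst-Case Price of a Change of Noise in Noisy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the sphere function, $n$ noisy evaluations give precision $\tilde O(1/n)$ when the variance vanishes at the optimum, and $\tilde O(1/\sqrt n)$ once a constant is added to the fitness. This paper determines how much such a change of noise can cost, at constant confidence, on an *arbitrary* family of fitness functions. For any two known noise models that are continuous in total variation, the worst-case cost is, up to universal constants, that of simulating the evaluations one at a time. For Bernoulli noise and any known continuous, strictly increasing transformation of the fitness, this yields an explicit formula, tight up to logarithmic factors and a constant rescaling of $n$. A budget $n$ stays $n$ under a smooth diffeomorphism of $[0,1]$, becomes $n^{3/2}$ under a piecewise affine bijection with a corner, and becomes $n^2$ under a translation. Finally, for fitness values in $[0,1/2]$, any algorithm can be converted into one that handles every *unknown* translation $c\in[0,1/4]$ with $\tilde O(n+cn^2)$ evaluations, losing a constant factor and $O(1/n)$ in the fitness reached. This budget is optimal within logarithmic factors.

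## 1 Introduction

The complexity of noisy optimization depends on the noise as well as on the fitness functions. Rolet and Teytaud [17] studied measurements in $[0,1]$ whose mean is the fitness. They showed that one algorithm, based on Bernstein races, reaches precision $\tilde O(1/n)$ on $\lambda\|x-x^*\|$ and $\tilde O(1/\sqrt n)$ on $\lambda\|x-x^*\|+c$. For an increasing transformation $g(\|x-x^*\|)$ they proved convergence, without a rate, and they suggested that their approach extends well beyond the sphere. Later work has given rates, and adaptive algorithms, for other classes of functions and other noise levels (see e.g. [1,2,7,9]). Each of these analyses is tied to its class of functions.

This paper removes the class from the question. Suppose that a problem, of any dimension and structure, can be solved with $n$ evaluations. How many are needed once the noise is changed? Three answers are given.

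- **Any two known noise models** (Theorem 1). One can always run the old algorithm and simulate each of its evaluations from evaluations of the new kind. For models that are continuous in total variation, no method does better in the worst case, up to constants.
- **Any known continuous, strictly increasing $g$** (Theorem 2). With Bernoulli noise, the worst-case budget is essentially $n\kappa_g(n)$, for an explicit quantity $\kappa_g$. It is not determined by the order of magnitude of race lengths. A corner in $g$ changes these lengths only by constant factors, yet it can raise the budget to $n^{3/2}$.
- **Unknown translations** (Theorem 3). For fitness values in $[0,1/2]$ and $c\in[0,1/4]$, one algorithm with budget $\tilde O(n+cn^2)$ matches the fitness that a given algorithm reaches with budget $n$ when $c=0$, up to a constant factor and $O(1/n)$. Thus the adaptivity found in [17] on the sphere has a counterpart for every family.

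Theorem 1 is an analogue, for adaptive sampling with costs, of the randomization criteria of Blackwell [5] and Le Cam [15]. Its proof uses a direct product argument of the kind developed in query complexity by Drucker [8] and, with discounted scores, by Ben-David and Blais [4]. The hard problems generalize the approximate index function of [3].

Simulating one coin from another is the Bernoulli factory problem [14]. The running time of exact factories is related to smoothness in [12,16], and the $n^2$ upper bound for a *known* translation can also be derived from Huber's linear factories [13]. The simulator used here relies on randomized multilevel differences [6,10]. To our knowledge, the converse for optimization, the formula for every $g$ and the adaptive theorem are new.

Section 2 sets up the framework and Section 3 proves the lower bounds. Section 4 builds the simulator. Section 5 proves the matching upper bounds and the adaptive result. Section 6 summarizes the rates and their limits.

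## 2 Framework

As in [17], complexity is the number of evaluations. A *problem* consists of a measurable domain $X$, a family of measurable functions $f:X\to[0,1]$, and a measurable target set $A_f\subset X$ for each $f$. The target may be, for instance, the set of minimizers or of $\epsilon$-optimal points. Algorithms are adaptive and may be randomized. An algorithm *solves* the problem with probability $\beta$ if, for every $f$, its output lies in $A_f$ with probability at least $\beta$.

A *noise model* is a family $W=(W_\theta)_{\theta\in[0,1]}$ of laws on $\mathbb R$ which is continuous for the total variation distance $\|\cdot\|$. Under $W$, an evaluation at $x$ is an independent draw from $W_{f(x)}$.

**The price.** For noise models $W$ and $V$, let $\Pi(n)$ be the least $m$ with the following property: every problem solvable with probability $9/10$ by $n$ evaluations under $W$ is solvable with probability $1/2$ by $m$ evaluations under $V$.

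**Hellinger distance.** Put $\rho(P,Q)=\int\sqrt{dP\,dQ}$ and $h^2=2-2\rho$. Then $h$ is a metric on probability laws, $h^2$ is jointly convex, and
$$\|P-Q\|\le h(P,Q),\qquad h^2(P,Q)\le 2\|P-Q\|.\tag{1}$$
A number in $[0,1]$ is identified with the Bernoulli law of that mean. Direct computation gives
$$|\sqrt a-\sqrt b|\le h(a,b),\qquad h^2(a,b)\le\frac{(a-b)^2}{a(1-a)},\qquad h^2(p-t,p+t)\ge\frac{t^2}{p(1-p)}.\tag{2}$$
With the angle $\alpha(a)=\arcsin\sqrt a$, we have $h(a,b)=2\sin(|\alpha(a)-\alpha(b)|/2)$, so
$$h(a,b)\le|\alpha(a)-\alpha(b)|\le 1.12\,h(a,b).\tag{3}$$

We also use a standard *chain rule*. Run one algorithm with two sources of answers. Suppose that, along every history, the squared Hellinger distances between the conditional laws of the answers sum to at most $\eta$. Then the laws of the two transcripts satisfy $h^2\le\eta$. Indeed, for $\eta\le2$ and a fixed random seed, if the first answer contributes $\eta_1$, induction gives $\rho\ge(1-\eta_1/2)(1-(\eta-\eta_1)/2)\ge1-\eta/2$.

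**Simulators.** A *simulator* reads independent draws from $V_\theta$, without knowing $\theta$. It stops after a random number $\tau$ of them and returns a value, whose law is denoted by $Q_\theta$. It has *accuracy* $\eta$ if $h^2(Q_\theta,W_\theta)\le\eta$ for all $\theta$, and its *cost* is $\sup_\theta\mathbb E_\theta\tau$. Accuracy and cost *on* a set $\Theta$ refer to $\theta\in\Theta$ only. Let $S(\nu)$ be the infimum of the costs of simulators with accuracy $1/\nu$.

**Transformations.** A measurement $y\in[0,1]$ can be replaced by a bit of mean $y$. Hence Bernoulli noise is the worst case of the noise considered in [17]. A *transformation* is a continuous, strictly increasing map $g:[0,1]\to[0,1]$. We write $\Pi_g$ and $S_g$ when $W_\theta$ and $V_\theta$ are the Bernoulli laws of means $\theta$ and $g(\theta)$. Let $\phi=g^{-1}$, extended by $0$ below $g(0)$ and by $1$ above $g(1)$. For $a<b$, put
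$$h_g(a,b)=h(g(a),g(b)),\qquad \mu(a,b)=\phi\Big(\frac{g(a)+g(b)}2\Big),\qquad J(a,b)=\Big|\mu(a,b)-\frac{a+b}2\Big|,$$
and define, with $\sup\emptyset=0$,
$$\kappa_g(\nu)=\max\left\{\ \sup_{h^2(a,b)\ge1/\nu}\frac{h^2(a,b)}{h_g^2(a,b)}\ ,\ \ \sup_{h^2\left(\mu(a,b),\frac{a+b}2\right)\ge1/\nu}\frac{J(a,b)}{h_g^2(a,b)}\right\}.\tag{4}$$
A race between the values $a$ and $b$ lasts about $1/h^2(a,b)$ steps, so the first term is the largest slowdown of a race. The second term measures how far $g$ displaces midpoints.

Both constraints in Eq. 4 imply $h^2(a,b)\ge1/\nu$, hence $b-a\ge1/(2\nu)$. Thus $\kappa_g$ is finite. It is nondecreasing, and the pair $(0,1)$ shows that $\kappa_g(\nu)\ge1$ for $\nu\ge1$.

In the sequel $[[1,n]]=\{1,\dots,n\}$, and $\tilde O,\tilde\Theta$ hide logarithmic factors.

## 3 Lower Bounds

**Arbitrary noise models.** The first lemma turns the nonexistence of a simulator into a hard optimization problem.

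**Lemma 1.** *Let $\Theta\subset(0,1]$ be finite, let $(W_\theta)_{\theta\in\Theta}$ be laws on a finite set $Y$, and let $V$ be a noise model. Let $n\ge1$ and $m\ge0$ be integers, and let $\zeta\in(0,1]$. Assume that no simulator has accuracy $1/\nu$ and cost at most $(m+1)/\nu$ on $\Theta$. Then there is a problem on a finite domain, with values in $\Theta\cup\{0,\zeta\}$ and targets $\{f=0\}$, such that:*

*(i) under $W$, it is solved with probability $9/10$ by $n$ evaluations, all at points with values in $\Theta$;*

*(ii) under $V$, no algorithm with $m$ evaluations solves it with probability above*
$$\min\big\{6e^{-n/(2\nu)}+m\|V_0-V_\zeta\|,\ \ 6(m+1)e^{-n/(2\nu)}\big\}.$$

*Proof.* The assumption forces $1/\nu<2$. Put $\beta=1-1/(2\nu)>0$ and $\gamma=m/(m+1)$. To a simulator with values in $Y$, associate the array
$$R_\theta(y)=\mathbb E_\theta\big[\gamma^\tau\,\mathbf 1\{\text{output}=y\}\big],\qquad\theta\in\Theta,\ y\in Y,$$
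with $0^0=1$. The closure $\mathcal R$ of the set of these arrays is compact, and it is convex because simulators can be mixed.

*Step 1: no simulator has $\rho(W_\theta,R_\theta)\ge\beta$ for all $\theta\in\Theta$.* Suppose that one does. Before each of its draws, interrupt it with probability $1/(m+1)$ and return an arbitrary value. The new output law dominates $R_\theta$, so the new simulator has accuracy $1/\nu$. By Cauchy–Schwarz, $R_\theta(Y)\ge\beta^2$, so the probability of interruption is at most $1/\nu$. This probability equals the expected number of attempted draws divided by $m+1$. The cost is therefore at most $(m+1)/\nu$, contrary to the assumption.

*Step 2: a prior and a score.* We use the minimax theorem [18]: $\max\inf=\inf\max$ for a continuous concave–convex function whose maximized variable ranges over a compact convex set and whose other variable ranges over a convex set. Together with Step 1, it gives a probability $\pi$ on $\Theta$ such that $\sum_\theta\pi_\theta\,\rho(W_\theta,R_\theta)\le\beta$ for all $R\in\mathcal R$. Moreover,
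$$\sum_\theta\pi_\theta\,\rho(W_\theta,R_\theta)=\inf_{s>0}\ \frac12\sum_{\theta,y}\pi_\theta\Big(\frac{W_\theta(y)}{s(\theta,y)}+R_\theta(y)s(\theta,y)\Big).$$
For a positive array $s$ and a probability $\omega$ on $\Theta$, put
$$\sigma_\theta=\sum_y\frac{W_\theta(y)}{s(\theta,y)},\qquad\sigma=\sum_\theta\pi_\theta\sigma_\theta,\qquad U(\omega)=\max_{R\in\mathcal R}\sum_{\theta,y}\omega_\theta R_\theta(y)s(\theta,y).$$
A second use of the minimax theorem gives $\inf_s\frac12(\sigma+U(\pi))\le\beta$. Since $\sqrt{10e}<6$, we can fix $s$ such that
$$\sqrt{10e}\,\big(\sigma U(\pi)\big)^{n/2}\le6\beta^n\le6e^{-n/(2\nu)}.\tag{5}$$

*Step 3: the problem.* The domain is the disjoint union of $[[1,n]]$ and $Y^n$. For $t\in\Theta^n$, let
$$A_t=\Big\{y\in Y^n:\ \prod_i\sigma_{t_i}\,s(t_i,y_i)\ge\frac1{10}\Big\}.$$
Define $f_t(i)=t_i$ on $[[1,n]]$, $f_t=0$ on $A_t$, and $f_t=\zeta$ on the rest of $Y^n$.

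Under $W$, evaluate each $i$ once and output the vector $y$ of answers. The inverse of the product above has expectation $1$, so Markov's inequality gives $y\in A_t$ with probability at least $9/10$. This proves (i).

*Step 4: algorithms that evaluate only in $[[1,n]]$.* The function $U$ has two properties.

- For each $y$, $U(\omega)\ge\sum_\theta\omega_\theta s(\theta,y)$, since a simulator may return $y$ at once.
- If $\omega'$ is the posterior of $\theta\sim\omega$ after one draw from $V_\theta$, then $U(\omega)\ge\gamma\,\mathbb EU(\omega')$. Indeed, a simulator may draw once and then follow a nearly optimal simulator for $\omega'$. By compactness, finitely many simulators suffice for any tolerance, so this choice is measurable.

Draw $t$ from $\pi^{\otimes n}$ and run, under $V$, an algorithm that makes $m$ evaluations in $[[1,n]]$ and outputs $y\in Y^n$. After $j$ evaluations, the posterior of $t$ is a product $\bigotimes_i\omega_i^{j}$, and each evaluation updates one factor. By the second property, $\gamma^j\prod_iU(\omega_i^j)$ is a supermartingale. By the first,
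$$\mathbb E\prod_is(t_i,y_i)\le\mathbb E\prod_iU(\omega_i^m)\le\gamma^{-m}U(\pi)^n\le e\,U(\pi)^n.$$
Also $\mathbb E\prod_i\sigma_{t_i}=\sigma^n$. Cauchy–Schwarz and Eq. 5 now give
$$P(y\in A_t)\le\mathbb E\Big(10\prod_i\sigma_{t_i}s(t_i,y_i)\Big)^{1/2}\le6e^{-n/(2\nu)}.\tag{6}$$

*Step 5: general algorithms.* Modify the run by answering every evaluation in $Y^n$ with a draw from $V_\zeta$. These answers do not depend on $t$, so Eq. 6 applies to the modified run. The modification changes probabilities by at most $m\|V_0-V_\zeta\|$, which gives the first bound in (ii).

The two runs can also be coupled so that they agree until a point of $A_t$ is requested. Applying Eq. 6 to each of the $m$ requests and to the output of the modified run gives the second bound. □

**Proposition 1.** *For all noise models $W$ and $V$, we have $\Pi(n)\ge\frac n6S(n/7)-1$. This remains true for problems on finite domains whose targets are the minimizers.*

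*Proof.* Let $m\ge0$ be an integer such that $B:=6(m+1)/n<S(n/7)$. It suffices to show that $\Pi(n)>m$.

Let $\eta>0$ and $K=\lceil B/\eta\rceil$. By continuity, there is a finite $\Theta\subset(0,1]$ such that each $\theta\in[0,1]$ has some $\theta'\in\Theta$ with $\|W_\theta-W_{\theta'}\|\le\eta$ and $\|V_\theta-V_{\theta'}\|\le\eta/K^2$.

Let $\Lambda$ be the average of the laws $W_\theta$, $\theta\in\Theta$. Partition $\mathbb R$ into finitely many Borel cells on which each bounded density $dW_\theta/d\Lambda$ varies by at most $\eta$. Let $\bar W_\theta$ be the law of the cell containing a draw from $W_\theta$. Drawing from $\Lambda$ conditioned on the cell turns $\bar W_\theta$ into a law within $\eta$ of $W_\theta$.

Suppose that a simulator of $\bar W$ has accuracy $6/n$ and cost at most $B$ on $\Theta$. Stop it after $K$ draws, which changes its output law on $\Theta$ by at most $\eta$, and convert its output as above. Passing from $\theta'$ to $\theta$ then changes both its output law and its expected number of draws by at most $\eta$. By Eq. 1, we obtain a simulator of $W$ on all of $[0,1]$, with cost at most $B+\eta$ and
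$$h(Q_\theta,W_\theta)\le\sqrt{6/n}+4\sqrt{2\eta}.$$
For small $\eta$, this contradicts $B<S(n/7)$.

Lemma 1 therefore applies to $\bar W$ with $\nu=n/6$. For small $\zeta$, we have $6e^{-3}+m\|V_0-V_\zeta\|<1/2$. □

**Transformations.** Both terms of Eq. 4 come from one inequality on likelihood ratios.

**Lemma 2.** *Let $g$ be a transformation, $a<b$ and $\mu=\mu(a,b)$. Suppose that a simulator has accuracy $1/(25\nu)$ and cost $B<\infty$ on $\{a,\mu,b\}$. Then each ratio of Eq. 4 whose constraint holds at $(a,b)$ is at most $6B$. Consequently, $S_g(25\nu)\ge\kappa_g(\nu)/6$.*

*Proof.* We may assume that the output is a bit; let $q_\theta$ be its mean. Write $g(\mu)=p$, $g(a)=p-t$ and $g(b)=p+t$. For the bits $Z_i$ that are read, put
$$\xi_i=\frac{t(Z_i-p)}{p(1-p)}\in[-1,1].$$
The likelihood ratios of the transcript under $b$ and under $a$, relative to $\mu$, are $L_\pm=\prod_{i\le\tau}(1\pm\xi_i)$. They satisfy
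$$\frac{L_++L_-}2\ \ge\ \sqrt{L_+L_-}\ \ge\ \prod_{i\le\tau}(1-\xi_i^2)\ \ge\ 1-\sum_{i\le\tau}\xi_i^2.$$
By Wald's identity and Eq. 2, the last sum has expectation at most $Bh_g^2(a,b)$ under $\mu$. Therefore
$$h^2(q_a,q_b)\le2Bh_g^2(a,b),\qquad\Big|q_\mu-\frac{q_a+q_b}2\Big|\le\mathbb E_\mu\Big(1-\frac{L_++L_-}2\Big)_+\le Bh_g^2(a,b).\tag{7}$$
If $h^2(a,b)\ge1/\nu$, the triangle inequality gives $h(q_a,q_b)\ge\frac35h(a,b)$. The first ratio is then at most $50B/9$.

Now assume that $h^2(\mu,\frac{a+b}2)\ge1/\nu$. The numbers $q_\mu$ and $\frac{q_a+q_b}2$ are within Hellinger distance $1/(5\sqrt\nu)$ of $\mu$ and $\frac{a+b}2$ respectively, the latter by convexity. By Eq. 3, the interval between their angles contains the middle half of the interval between $\alpha(\mu)$ and $\alpha(\frac{a+b}2)$.

The difference of two numbers is the integral of $\sin2\alpha$ between their angles. This integrand is nonnegative and concave, so the middle half of an interval carries at least half of its integral. Hence $|q_\mu-\frac{q_a+q_b}2|\ge J(a,b)/2$, and by Eq. 7 the second ratio is at most $2B$. □

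**Unknown transformations.** In the definition of $\Pi_g$, the algorithm knows $g$. This assumption cannot simply be dropped, even for smooth transformations.

Let $\chi$ be a smooth function supported in $(-1/2,1/2)$, with $\chi(0)=1$. For $t\in\{0,1\}^{k-1}$, put
$$\phi_t(p)=p+\eta k^{-2}\sum_{i=1}^{k-1}t_i\,\chi(kp-i).$$
For a small constant $\eta$, these are diffeomorphisms of $[0,1]$ with $1/2\le\phi_t'\le2$ and $|\phi_t''|\le1$. On the disjoint union of $[[1,k-1]]$ and $\{0,1\}^{k-1}$, define $f_t(i)=\phi_t(i/k)$, $f_t(t)=0$, and $f_t=1$ elsewhere.

Estimating the values $f_t(i)$ reveals the minimizer $t$ with $O(k^5\log k)$ evaluations. After the transformation $\phi_t^{-1}$, the values on $[[1,k-1]]$ no longer depend on $t$. An algorithm that works for all these functions and transformations therefore needs $\Omega(2^k)$ evaluations.

## 4 Multilevel Estimates; Their Application to Simulators

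Fix a transformation $g$ and $\nu\ge2^{10}$. Put
$$\kappa=\kappa_g(\nu),\qquad L=2\log\nu,\qquad m(w)=\lceil2^{10}\kappa L/w\rceil,\qquad D(q,q')=\phi\Big(\frac{q+q'}2\Big)-\frac{\phi(q)+\phi(q')}2.$$
Algorithm 1 first looks for the order of magnitude $w$ of $\theta$. Small values of $w$ are expensive to examine, but level $w$ is reached with probability at most $w$. The algorithm then produces a bit of mean close to $\theta/w$, using a rough estimate and rare corrections.

---

**Algorithm 1.** Simulating a bit of mean $\theta$ from bits of mean $p=g(\theta)$. $Batch(m)$ is the mean of $m$ fresh bits. $Coin(x)$ is a bit whose mean is $x$ clipped to $[0,1]$.

1. If $\phi(Batch(m(1)))>1/2$, perform steps 2 and 3 with complemented bits and with the transformation $\theta\mapsto1-g(1-\theta)$, and complement the result.
2. Set $w=1$. **While** $\phi(Batch(m(w)))<w/5$:
   - with probability $1/2$, **return** $0$;
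   - halve $w$; if $w<2^{10}/\nu$, **return** $0$.
3. Set $\pi_k=2^{-k-7}$, $m_k=2^km(w)$ and $d=2\sqrt{w/\nu}$. Let $K\ge0$ be the least integer with $w\pi_K/2\le d$, and let $\Sigma=\sum_{0\le k<K}\pi_k$. Choose one of the following branches.
   - With probability $\pi_k$, for $0\le k<K$: let $q,q'$ be two calls to $Batch(m_k)$, and **return** $Coin\big(\frac12+\frac{D(q,q')}{w\pi_k}\big)$.
   - With probability $1-\Sigma$: let $q=Batch(m_0)$, and **return** $Coin\big(\frac{\phi(q)/w-\Sigma/2}{1-\Sigma}\big)$.

---

**Lemma 3.** *Algorithm 1 has accuracy $O(1/\nu)$ and cost $O(\kappa\log^2\nu)$, with universal constants. The cost bound holds for bits of any mean $p\in[0,1]$.*

*Proof.* Imagine that all the batches of step 2 are drawn in advance. They determine the level $w$, if there is one, at which the loop would exit to step 3. The fair coins let the algorithm reach that level with probability exactly $w$.

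*Cost.* Each level $w$ of step 2 contributes at most $w\,m(w)=O(\kappa L)$, and there are $O(\log\nu)$ levels. Step 3 contributes at most $w\,m(w)(1+K/64)$, and $K\le\log_2\nu$.

*Typical batches.* Call $q=Batch(m)$ *typical* if $h^2(q,p)\le L/m$. Hoeffding's inequality [11] bounds the probability that $q$ lies beyond $x$, on either side of $p$, by $e^{-m\,\mathrm{kl}(x,p)}$. The Kullback–Leibler divergence $\mathrm{kl}$ is at least $h^2$. Hence a batch is atypical with probability at most $2\nu^{-2}$.

The number $g(\phi(q))$ lies between $q$ and $p$, so $h_g(\phi(q),\theta)\le h(q,p)$. For $w\ge2^{10}/\nu$, the first term of Eq. 4 therefore gives
$$h^2(q,p)\le L/m(w)\ \Longrightarrow\ \big|\sqrt{\phi(q)}-\sqrt\theta\big|\le h(\phi(q),\theta)\le\sqrt w/32.\tag{8}$$

Except with probability $O(1/\nu)$, all batches of steps 1 and 2 are typical. Condition on such batches. Complementing does not change $\kappa$, so assume that step 1 did not complement. Eq. 8 then gives $\sqrt\theta\le3/4$.

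The inequality $\sqrt{\theta/w}\le3/4$ is preserved by the loop, since $\sqrt2\,(5^{-1/2}+1/32)<3/4$. If the loop has no exit level, the output is $0$ and $\theta=O(1/\nu)$. Otherwise, at the exit level,
$$0.4\le\sqrt{\theta/w}\le0.75.\tag{9}$$

*Step 3.* Let $I_k=\{q\in[0,1]:h^2(q,p)\le L/m_k\}$, a closed interval. By Eqs. 8 and 9, $\phi(I_k)\subset[w/8,2w/3]$. In particular, $I_k$ lies in the range of $g$.

For $q<q'$ in $I_k$, apply the second term of Eq. 4 to $a=\phi(q)$ and $b=\phi(q')$. If its constraint holds, then $J(a,b)\le4\kappa L/m_k\le w\pi_k/2$. If not, Eq. 2 gives $J(a,b)\le2\sqrt{w/\nu}=d$. Thus
$$|D(q,q')|\le\max(w\pi_k/2,\ d)\qquad\text{for }q,q'\in I_k.\tag{10}$$
It follows that no clipping occurs on typical batches.

Let $P_3$ be the probability that step 3 returns $1$. Without clipping, the expectations would telescope to $wP_3=\mathbb E\,\phi(Batch(m_K))$. In each branch, clipping changes the contribution to $wP_3$ by at most the probability of an atypical batch. Hence, with $\hat q=Batch(m_K)$,
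$$wP_3=\mathbb E\,\phi(\hat q)+O(1/\nu).\tag{11}$$

*Bias.* Let $\ell$ be the affine function that agrees with $\phi$ at the ends of $I_K$. Then $|\phi-\ell|\le2d$ on $I_K$, by a classical argument [19]. Let $|\phi-\ell|$ attain its maximum $M$ at $x$, and let $x_0$ be the nearer end of $I_K$. Eq. 10, applied to $x_0$ and $2x-x_0$, gives $M\le d+M/2$.

By Eq. 2, the length of $I_K$ is at least $\sqrt{p(1-p)/m_K}$, the standard deviation of $\hat q$. So $\ell(\hat q)-\ell(p)$ has mean $0$ and variance at most $1$. By Cauchy–Schwarz, its integral over the atypical event, and hence over the typical event, is $O(1/\nu)$. Therefore
$$|\mathbb E\,\phi(\hat q)-\theta|\le4d+O(1/\nu).$$

By Eq. 9, $w\le7\theta$ and $\theta\le9/16$. Combining the last bound with Eq. 11 and removing the conditioning, we obtain
$$|P(\text{output}=1)-\theta|=O\Big(\sqrt{\theta(1-\theta)/\nu}+1/\nu\Big),$$
a bound that is invariant under complementing. The accuracy follows from Eq. 2 when $\theta(1-\theta)\ge1/\nu$, and from Eq. 1 otherwise. □

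The next lemma bounds the ratios of Eq. 4 through derivatives.

**Lemma 4.** *Let $a<b$, and let $\phi$ be piecewise $C^2$ on $I=(g(a),g(b))$.*

*(i) If $q(1-q)\phi'(q)^2\le M\phi(q)(1-\phi(q))$ almost everywhere on $I$, then $h^2(a,b)\le2Mh_g^2(a,b)$.*

*(ii) If $\phi$ is $C^1$ on $I$ and $q(1-q)|\phi''(q)|\le M$ almost everywhere on $I$, then $J(a,b)\le Mh_g^2(a,b)$.*

*Proof.* The hypothesis of (i) says that $\phi$ is $\sqrt M$-Lipschitz in the angles, and Eq. 3 concludes.

For (ii), write $I=(p-t,p+t)$. Taylor's formula gives
$$J(a,b)\le\frac12\int_{-t}^t(t-|x|)\,|\phi''(p+x)|\,dx.$$
By concavity, $(p+x)(1-p-x)\ge(1-|x|/t)\,p(1-p)$. So $J(a,b)\le Mt^2/(p(1-p))$, and Eq. 2 concludes. □

## 5 Upper Bounds for Noisy Optimization

**Theorem 1 (Price of a change of noise).** *For all noise models $W$ and $V$, continuous in total variation, and all $n\ge1$,*
$$\frac n6\,S(n/7)-1\ \le\ \Pi(n)\ \le\ 5n\,S(25n).$$

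*Proof.* The lower bound is Proposition 1. For the upper bound, take a simulator of accuracy $1/(25n)$ and cost $B$. Use it to answer each evaluation of the algorithm designed for $W$.

By the chain rule and Eq. 1, the success probability drops by at most $1/5$. By Markov's inequality, stopping after $\lfloor5nB\rfloor$ evaluations loses at most another $1/5$. It remains to let $B$ tend to $S(25n)$. □

**Theorem 2 (Price of a transformation).** *There is a universal constant $C$ such that, for every continuous, strictly increasing $g:[0,1]\to[0,1]$ and every $n\ge1$,*
$$\frac n{36}\,\kappa_g(n/175)-1\ \le\ \Pi_g(n)\ \le\ Cn\,\kappa_g(Cn)\log^2(2n).$$

*Proof.* Apply Theorem 1. Use Lemma 2 for the lower bound, and Lemma 3, with $\nu$ a large constant times $n$, for the upper bound. □

**Corollary 1 (Rates for the usual transformations).** *With constants depending on $g$:*

*(a) If $g$ is a $C^2$ bijection of $[0,1]$ with $g'>0$, then $\Pi_g(n)=\tilde\Theta(n)$.*

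*(b) If $g$ is a piecewise affine increasing bijection of $[0,1]$ other than the identity, then $\Pi_g(n)=\tilde\Theta(n^{3/2})$. The lower bound holds even for problems in which every nonoptimal point is worse than the optimum by a constant.*

*(c) If $g(\theta)=\theta^z$ with $z>0$, then $\Pi_g(n)=\tilde\Theta(n^{\max(1,z)})$.*

*(d) If a transformation satisfies $g(b)-g(a)\ge\lambda(b-a)$ for some $\lambda>0$ and all $a<b$, then $\Pi_g(n)=\tilde O(n^2)$. For $g(\theta)=\lambda\theta+c$, with $c>0$ and $\lambda+c\le1$, we have $\Pi_g(n)=\tilde\Theta(n^2)$.*

*Proof.* We estimate $\kappa_g(\nu)$. Recall that the pairs in Eq. 4 satisfy $h^2(a,b)\ge1/\nu$ and $b-a\ge1/(2\nu)$. Both numerators are at most $2(b-a)$.

(a) Here $\phi(q)\asymp q$ and $1-\phi(q)\asymp1-q$. Lemma 4 gives $\kappa_g=O(1)$.

(b) Lemma 4(i) still applies, so $h=O(h_g)$ and the first ratio is bounded. Since $J\le b-a\le h(a,b)$, the second ratio is $O(1/h(a,b))=O(\sqrt\nu)$.

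Conversely, let $\theta_0\in(0,1)$ be a corner, and choose $a,b$ with $g(a)=g(\theta_0)-t$ and $g(b)=g(\theta_0)+t$. For small $t$, we have $J\asymp t$ and $h_g^2\asymp t^2$. If $t$ is a large constant times $\nu^{-1/2}$, the second constraint holds by Eq. 1. Hence $\kappa_g(\nu)\asymp\sqrt\nu$.

For the last claim, take $\nu=n/(6\log n)$. By Lemma 2, there is such a triple $\Theta=\{a,\theta_0,b\}$ on which accuracy $1/\nu$ costs $\Omega(\sqrt\nu)$. Apply Lemma 1 with $\zeta=1$ and $m$ a small constant times $\nu^{3/2}$. For large $n$, the success probability is at most $6(m+1)n^{-3}<1/2$, and all nonzero fitness values exceed $\theta_0/2$.

(c) At $q=\theta^z$, both conditions of Lemma 4 hold with $M=O(\theta^{1-z})$. This settles $z\le1$.

Let $z>1$. If $a\ge b/2$, Lemma 4 bounds both ratios by $O(b^{1-z})$. If $a<b/2$, the same bound holds because $h_g^2=\Omega(b^z)$. So $\kappa_g(\nu)=O(\nu^{z-1})$, and the pair $(0,1/\nu)$ attains this order.

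(d) By Eq. 1, $h_g\ge\lambda(b-a)$, so $\kappa_g(\nu)\le4\nu/\lambda^2$. For affine $g$, Eq. 2 and the pair $(0,1/\nu)$ give $\kappa_g(\nu)\ge c(1-c)\nu/\lambda^2$. □

We now turn to adaptivity. Let $(\mathcal A_n)$ be any sequence of algorithms on a domain $X$, where $\mathcal A_n$ makes $n$ Bernoulli evaluations.

**Theorem 3 (Adaptation to an unknown translation).** *There is a universal constant $C$ with the following property. For every $N\ge2$, there is an algorithm with $N$ evaluations, depending only on $N$ and $(\mathcal A_n)$, such that the following holds for all measurable $f:X\to[0,1/2]$, all $c\in[0,1/4]$, and every power of two $n\ge1$ with*
$$C\,(n+cn^2)\log^5N\le N.$$
*Suppose that $\mathcal A_n$, given evaluations of mean $f$, returns a point with $f\le r$ with probability at least $9/10$. Then the new algorithm, given evaluations in $[0,1]$ of mean $f+c$, returns a point with*
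$$f\le\max(16r,\ 4/n)$$
*with probability at least $1-1/N$.*

The difficulty is that $c$ is visible only at points where $f$ is small, while finding such points requires a simulation that depends on $c$. Algorithm 2 refines the two together. At each scale, a simulated run is either faithful, or it visits enough points of small fitness to improve the estimate of $c$.

We first define its simulators. Let $1/n\le w\le u\le1/4$, $c'\in[0,u]$ and $v=w/4$. Put $\psi(x)=2x^2/v-x^3/v^2$ on $[0,v]$ and $\psi(x)=x$ for $x\ge v$. Then
$$\phi(q)=\psi(q-c')+16c'\,(q-3/4)_+^2$$
is an increasing $C^1$ bijection from $[c',1]$ onto $[0,1]$. It satisfies both conditions of Lemma 4 with $M=O(u/w)$:

- for $x=q-c'\le v$, we have $q\le2u$, $x^2/v\le\phi\le v$, $\phi'\le4x/v$ and $|\phi''|\le4/v$;
- for $x\ge v$, we have $1\le\phi'\le3$, $|\phi''|\le8$, $q/\phi\le1+u/v$ and $1-\phi\ge1-q$.

By Lemma 3, there is a simulator $Sim(c',w)$ that turns bits of mean $p\ge c'$ into a bit within Hellinger distance $1/(20\sqrt n)$ of $\phi(p)$. For every $p\in[0,1]$, its expected cost is $O((u/w)\log^2n)$.

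---

**Algorithm 2.** $Calibrate(n,u)$, for powers of two $n$ and $u$ with $1/n\le u\le1/4$. To *inspect* a point is to average $\lceil1600\,u\log N/w^2\rceil$ fresh evaluations at it. $C_1$ is a universal constant.

Set $\bar c=0$. **For** each stage $w=u,\,u/2,\dots,1/n$:

1. Form a grid of step $\frac1{20}\sqrt{w/n}$ in $[0,u]\cap[\bar c-w,\bar c+w]$, starting at the left end.
2. For each grid point $c'$, perform $\lceil10\log N\rceil$ trials. In a trial:
   - run $\mathcal A_n$, answering its requests with $Sim(c',w)$;
   - inspect its output, and inspect each of its requests independently with probability $\min(1,400w)$;
   - abandon the trial if it needs more than $C_1nu\log^2N/w$ evaluations.
3. Among the inspections completed in this stage, if any, take the smallest average $\hat p$. Record its point as a *candidate*, and set $\bar c=\min(\hat p,u)$.

---

*Proof of Theorem 3.* Evaluations are first converted to bits. The algorithm calls $Calibrate(n,u)$ for every admissible pair with $C_2un^2\log^5N\le N$, where $C_2$ is a large constant. It then shares $N/2$ evaluations equally among the candidates and returns the one with the smallest average. If there is no candidate, it returns any point.

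*Budget.* A stage has $O(\sqrt{nw})$ grid points, so it uses $O(un^{3/2}w^{-1/2}\log^3N)$ evaluations. Summing over $w\ge1/n$, a call uses $O(un^2\log^3N)$. There are at most $\log_2^2N$ calls and $\log_2^3N$ candidates. For large $C_2$, the calls use at most $N/2$ evaluations. Moreover, for every pair $(n,u)$ used, each candidate is then evaluated at least $1600un^2\log N$ times.

Now fix $f$, $c$ and $n$ as in the statement. We may assume $n\ge4$, since $f\le1/2$. Let $u$ be the least power of two with $u\ge\max(c,1/n)$. Then $u\le1/4$ and $un^2\le2(n+cn^2)$, so $Calibrate(n,u)$ is called if $C\ge2C_2$. We study this call. In stage $w$, call a point *low* if $f\le w/4$, and call the stage *calibrated* if it starts with $|\bar c-c|\le w$. The first stage is calibrated.

*One trial.* In a calibrated stage, some grid point $c'$ satisfies
$$0\le c-c'\le\tfrac1{20}\sqrt{w/n}\le w/20.$$
Consider a trial with this $c'$.

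At a point that is not low, $\phi(f+c)=f+c-c'$. By Eq. 2, this is within squared Hellinger distance $8/(400n)$ of $f$. The simulated bit is therefore within squared distance $16/(400n)$ of a true evaluation. At a low point, $\phi(f+c)\le w/2$, and Eq. 1 shows that the simulated bit is within squared distance $4w$ of a true evaluation.

For the analysis, halt both the true and the simulated run of $\mathcal A_n$ as soon as the number of low requests exceeds $1/(400w)$, before the last request is answered. By the chain rule, the two transcripts satisfy $h^2\le20/400$. Hence, with probability at least $0.9-\sqrt{1/20}>0.67$, the simulated run either outputs a point with $f\le r$ or makes more than $1/(400w)$ low requests. In the second case, one of these requests is selected for inspection with probability at least $1-1/e$.

Since $nw\ge1$, the expected cost of a full trial is $O(nu\log^2N/w)$. Choose $C_1$ so that a trial is abandoned with probability at most $1/10$. Then, with probability at least $0.3$, the trial completes the inspection of a point with
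$$f\le\max(r,\ w/4).\tag{12}$$
A calibrated stage thus inspects such a point, except with probability $0.7^{10\log N}\le N^{-3}$.

*Comparisons.* By Hoeffding's inequality, as in Lemma 3, an inspection satisfies
$$\big|\sqrt{\hat p}-\sqrt{f+c}\big|\le\frac w{20\sqrt u}\tag{13}$$
except with probability $2N^{-4}$. The same holds for the final averages, with $w=1/n$. There are at most $N$ averages and $\log_2N$ stages. So, with probability at least $1-1/N$, Eq. 13 always holds and every calibrated stage inspects a point satisfying Eq. 12. Assume this from now on.

For $z\ge w$,
$$\sqrt{c+z}-\sqrt{c+z/4}\ \ge\ \frac{3z}{8\sqrt{c+z}}\ \ge\ \frac{3w}{8\sqrt{2u}}\ >\ \frac{2w}{20\sqrt u}.\tag{14}$$
Hence a point with $f\le z/4$ has a smaller average than any point with $f>z$.

*Induction.* A calibrated stage with $w>4r$ inspects a low point, by Eq. 12. By Eq. 13, the average at that point is at most $c+w/2$, and every average is at least $c-w/10$. The next stage is therefore calibrated.

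Consider the first stage with $w\le4r$, or the last stage if there is none. It is calibrated. By Eqs. 12 and 14, its candidate satisfies
$$f\le\max(4r,w)\le\max(4r,1/n).$$
One more use of Eq. 14, for the final averages, shows that the returned point satisfies $f\le\max(16r,4/n)$. □

The budget in Theorem 3 is optimal within logarithmic factors. For $n\ge10$, take $X=\{1,2\}$, with $f=0$ at one point and $f=5/n$ at the other. Evaluating point $1$ $n$ times identifies the minimizer with probability at least $1-e^{-5}$, so we may take $r=0$. After translation, reaching $f\le4/n$ requires distinguishing the two functions. By Eqs. 1 and 2, each evaluation contributes $h^2=O(1/(n+cn^2))$. The chain rule shows that $\Omega(n+cn^2)$ evaluations are needed to succeed with probability $3/4$, even if $c$ is known.

## 6 Discussion

We have determined the largest effect that a change of noise can have on a black-box problem. Table 1 lists the resulting rates for Bernoulli noise.

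On the sphere, Theorem 3 converts the rate $\tilde O(1/n)$ of [17] into $\tilde O(1/N+\sqrt{c/N})$, for one algorithm that does not know $c$. The conversion uses no property of the sphere. The same argument turns any rate $O(n^{-\beta})$ for the fitness, with $0<\beta\le1$, into $\tilde O(N^{-\beta}+(c/N)^{\beta/2})$. The quadratic gap between the two regimes of [17] is thus, within logarithmic factors, the largest that a translation can cause.

**Table 1.** Worst-case budget, after transformation, for a problem solvable with $n$ Bernoulli evaluations. In the first four rows, $g$ is known and the constants depend on it. The last row assumes $0\le f\le1/2$ and allows the loss of precision stated in Theorem 3.

| Transformation | Budget |
|---|---|
| $C^2$ diffeomorphism of $[0,1]$ | $\tilde\Theta(n)$ |
| Piecewise affine bijection with a corner | $\tilde\Theta(n^{3/2})$ |
| $\theta^z$ | $\tilde\Theta(n^{\max(1,z)})$ |
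| $\lambda\theta+c$, with $c>0$ | $\tilde\Theta(n^2)$ |
| $\theta+c$, with $c\in[0,1/4]$ unknown | $\tilde\Theta(n+cn^2)$ |

These are worst-case statements. A particular family can be much less sensitive to the noise, and the problems of Lemma 1 have exponentially large domains. Only the final point is assessed, so cumulative regret is not covered.

Three questions remain: (i) whether the factor $\log^2(2n)$ in Theorem 2 is needed; (ii) whether the exponent $3/2$ occurs for convex fitness functions; (iii) what it costs not to know $g$, for families of transformations between the translations of Theorem 3 and the exponentially hard family of Section 3.
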